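# Mann-Type Steepest-Descent Methods for Pseudocontractions in Reflexive Banach Spaces with Uniformly Gâteaux Differentiable Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann-type steepest-descent recursion of Ceng, Ansari and Yao for a variational inequality with a $\delta$-strongly accretive mapping $F$ over the nonempty fixed point set of a mapping $T$. The space is reflexive with a uniformly Gâteaux differentiable norm, and $T$ is pseudocontractive rather than nonexpansive. First, if $F$ is Lipschitzian and $I-T$ is $L$-Lipschitzian, we prove strong convergence for prescribed parameters satisfying two control conditions and $\limsup L^2(1-\lambda_n)^2/(\lambda_n\mu_n)<2\delta$. The constant $2\delta$ is best possible. Second, if $T$ and $F$ are merely continuous, the same explicit recursion converges strongly when a finite line search selects its parameters. We exhibit a space in which no prescribed parameters work for all uniformly continuous pseudocontractions. Third, an implicit version converges for hemicontinuous $T$ and demicontinuous $F$. Unless the space is strictly convex, is uniformly smooth, or has a weakly sequentially continuous duality mapping, the convergence proofs use the recent fixed point theorem for reflexive spaces.

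**Keywords** Accretive operators; Line search; Mann-type steepest-descent method; Pseudocontractive mappings; Strong convergence; Variational inequalities.

**AMS Subject Classification** 47J20; 47J25; 47H06; 47H10; 49J40.

## 1. INTRODUCTION

Let $C=\operatorname{Fix}(T)$ be the fixed point set of a nonexpansive mapping on a Hilbert space, and let $F$ be Lipschitzian and strongly monotone. Yamada's hybrid steepest-descent method [26] solves the variational inequality for $F$ over $C$ using values of $T$ and $F$, without projecting onto $C$. In a smooth Banach space $X$ with normalized duality mapping $J$, the corresponding problem asks for $u^*\in C$ with

$$\langle Fu^*,J(u^*-v)\rangle\le 0,\qquad \forall v\in C. \qquad \mathrm{VI}^*(F,C)$$

For this problem, Ceng, Ansari and Yao [5] introduced the recursion

$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)Tx_n-\lambda_n\mu_nFx_n. \tag{1.1}$$

Their main result is the following.

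**Theorem A** ([5, Theorem 3.5]). *Suppose that $X$ is reflexive, $J$ is weakly sequentially continuous, $T$ is nonexpansive with $C\ne\emptyset$, and $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta+\lambda>1$. Then (1.1) converges strongly to $u^*$ whenever $\lambda_n,\mu_n\in(0,1)$ satisfy:*

- *$\lambda_n/\mu_n\to0$ and $\sum\lambda_n\mu_n=\infty$;*
- *$\sum|\lambda_{n+1}-\lambda_n|<\infty$;*
- *$\sum|\mu_{n+1}-\mu_n|<\infty$ or $\mu_n/\mu_{n+1}\to1$.*

The assumption on $F$ makes $I-F$ a contraction [5, Proposition 2.1]. For nonexpansive mappings, related methods have been studied in reflexive spaces with uniformly Gâteaux differentiable norm [15, 21]. General Lipschitzian strongly accretive mappings $F$ are treated in $q$-uniformly smooth spaces in [6].

It is natural to ask for an explicit method when $T$ is a continuous pseudocontraction, since the associated implicit path still converges [5, Proposition 4.3], [17]. Iterative regularization provides explicit methods in Hilbert spaces (Bakushinskii and Polyak [1], Bruck [4]) and in uniformly smooth spaces (Reich [19]). These results use boundedness assumptions and, in the Banach case, steps tied to the modulus of smoothness.

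Without uniform smoothness, the closest result we know is that of Chidume and Zegeye [8]. It treats Lipschitzian $T$ and $F=I-u$, and requires $(1-\lambda_n)^2=o(\lambda_n\mu_n)$. The methods of [7, 23] for non-Lipschitzian $T$ solve a nonlinear equation, exactly or approximately, at each step.

In this paper $X$ is reflexive with a uniformly Gâteaux differentiable norm. This class includes the spaces of Theorem A. Section 2 collects the tools, among them an existence theorem for hemicontinuous strongly accretive mappings. Section 3 proves a theorem that contains Theorem A and extends it to Lipschitzian pseudocontractions, with the sharp bound on the parameters. Section 4 proves that (1.1) with a line search converges for all continuous pseudocontractive $T$ with $C\neq\emptyset$ and all continuous strongly accretive $F$. It also shows that prescribed parameters cannot achieve this. Section 5 weakens continuity further by means of an implicit step.

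## 2. PRELIMINARIES

Throughout, $X\neq\{0\}$ is a real reflexive Banach space with a uniformly Gâteaux differentiable norm. The latter property is equivalent to $J$ being single-valued and norm-to-weak\* uniformly continuous on bounded sets. We often use

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

A mapping $B:X\to X$ is *$\delta$-strongly accretive*, where $\delta>0$, if

$$\langle Bx-By,J(x-y)\rangle\ge\delta\|x-y\|^2,\qquad\forall x,y\in X.$$

It is *accretive* if this holds with $\delta=0$. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive. Every nonexpansive mapping is pseudocontractive. We call $B$ *demicontinuous* if it is norm-to-weak continuous, and *hemicontinuous* if $B(x+sd)\rightharpoonup Bx$ as $s\to0^+$ for all $x,d\in X$.

**Lemma 2.1** ([18]). *A nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

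We apply this recent result only to invariant subsets of a nonexpansive mapping $R:X\to X$ that already has a fixed point $p$. In the three settings of [5], this special case is classical. If $X$ is strictly convex, the point of the subset nearest to $p$ is fixed. If $X$ is uniformly smooth or $J$ is weakly sequentially continuous, then $X$ has normal structure and Kirk's theorem applies [13, 14].

**Lemma 2.2** ([25]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n+\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. If $\limsup\beta_n\le b$ with $b\ge0$, then $\limsup s_n\le b$.*

The lemma is usually stated for $b=0$. The general case follows by considering $\max\{s_n-b,0\}$.

The next lemma is a form of the optimization technique of Reich [20], adapted to measures whose supports need not be uniformly bounded.

**Lemma 2.3.** *Let $(m_\alpha)$ be finitely supported probability measures on $X$ with $\sup_\alpha\int\|u\|^2dm_\alpha<\infty$. Fix an ultrafilter on the index set, and let $\mathsf M\varphi(u)$ denote the limit of $\int\varphi\,dm_\alpha$ along it. Then the minimizers of $g(y)=\mathsf M\|u-y\|^2$ form a nonempty bounded closed convex set. Each minimizer $z$ satisfies*

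$$\mathsf M\langle d,J(u-z)\rangle=0,\qquad\forall d\in X.$$

*Proof.* The function $g$ is convex and coercive, and $\sqrt g$ is $1$-Lipschitzian. Reflexivity gives the first assertion.

For $s>0$, (2.1) gives

$$0\le g(z-sd)-g(z)\le2s\,\mathsf M\langle d,J(u-z+sd)\rangle.$$

Given $\varepsilon>0$, all sufficiently small $s$ satisfy

$$|\langle d,J(v+sd)-Jv\rangle|\le\varepsilon(1+\|v\|),\qquad\forall v\in X.$$

For $\|v\|\le1$ this is the uniform continuity of $J$, and for $\|v\|>1$ it follows by homogeneity. Letting $s\to0^+$, we obtain $\mathsf M\langle d,J(u-z)\rangle\ge0$. Now replace $d$ by $-d$. □

**Proposition 2.4.** *Every hemicontinuous $\delta$-strongly accretive mapping $B:X\to X$ has exactly one zero.*

*Proof.* Uniqueness is immediate. For $y,u\in X$ put

$$\varphi_y(u)=\langle By,J(u-y)\rangle+\delta\|u-y\|^2.$$

Strong accretivity gives $\varphi_y(u)\le\langle Bu,J(u-y)\rangle$.

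Let $Z=\{y_1,\dots,y_k\}$ be a finite set containing $0$. We claim that some finitely supported probability measure $m_Z$ satisfies

$$\int\varphi_y\,dm_Z<1/k,\qquad\forall y\in Z. \tag{2.2}$$

Otherwise, the convex hull of $\{(\varphi_{y_i}(u))_{i\le k}:u\in X\}$ misses the open convex set $(-\infty,1/k)^k$. Separation in $\mathbb R^k$ then gives $w_i\ge0$ with $\sum w_i=1$ such that $\sum w_i\varphi_{y_i}(u)\ge1/k$ for all $u$. Choose $u$ minimizing $\sum w_i\|u-y_i\|^2$. Then $\sum w_iJ(u-y_i)=0$, and so

$$\sum_i w_i\varphi_{y_i}(u)\le\Big\langle Bu,\sum_i w_iJ(u-y_i)\Big\rangle=0.$$

This contradiction proves (2.2).

Taking $y=0$ in (2.2) gives $\delta\int\|u\|^2dm_Z\le1+\|B0\|\int\|u\|\,dm_Z$. Hence the second moments are bounded. Choose an ultrafilter that contains $\{Z:Z\supset Z_0\}$ for every finite $Z_0$. In the notation of Lemma 2.3,

$$\mathsf M\varphi_y(u)\le0,\qquad\forall y\in X.$$

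Let $z$ minimize $g$. Lemma 2.3 gives $\delta g(z)=\mathsf M\varphi_z(u)\le0$, so $g(z)=0$.

Each $\varphi_y$ is continuous and grows at most quadratically. Thus for every $\varepsilon>0$ there is $K$ with $|\varphi_y(u)-\varphi_y(z)|\le\varepsilon+K\|u-z\|^2$ for all $u$. It follows that $\varphi_y(z)=\mathsf M\varphi_y(u)\le0$ for all $y$. With $y=z-sBz$, $s>0$, we get $\langle B(z-sBz),J(Bz)\rangle\le0$. Letting $s\to0^+$ yields $Bz=0$. □

Proposition 2.4 is classical for continuous $B$ [12], and for demicontinuous $B$ in uniformly smooth spaces [3]. We do not know a reference for the present form. The last step of the proof is Minty's device.

The next estimate is obtained by linearization. Finite-dimensional bounds of this kind were derived through logarithmic norms in [11].

**Proposition 2.5.** *If $B:X\to X$ is $\eta$-strongly accretive and $K$-Lipschitzian, then $I-B$ is Lipschitzian with constant*

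$$q=e^{-\eta}+K^2\,\frac{\eta-1+e^{-\eta}}{\eta^2}\le e^{-\eta}+\frac{K^2}{2}. \tag{2.3}$$

*In particular, if $F$ is $\delta$-strongly accretive and $\kappa$-Lipschitzian, then $I-\mu F$ is a contraction for $\mu=3\delta/(2\kappa^2)$.*

*Proof.* Fix $y,v\in X$. They lie in a separable closed subspace invariant under $B$, so we may assume that $X$ is separable. A Lipschitzian mapping from a separable Banach space into a reflexive space is Gâteaux differentiable outside a Borel set $N$ that is null for every nondegenerate Gaussian measure [2, Theorem 6.42].

Let $D$ be the derivative of $B$ at a point outside $N$. Then $\|D\|\le K$ and $\langle Dw,Jw\rangle\ge\eta\|w\|^2$ for all $w$. Differentiating $\|e^{-tD}w\|^2$ shows that $\|e^{-tD}\|\le e^{-\eta t}$ for $t\ge0$. Taylor's formula

$$I-D=e^{-D}-\int_0^1(1-t)D^2e^{-tD}\,dt$$

therefore gives

$$\|I-D\|\le e^{-\eta}+K^2\int_0^1(1-t)e^{-\eta t}\,dt=q\le e^{-\eta}+K^2/2.$$

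Fix a nondegenerate Gaussian measure. It has full support and vanishes on every translate of $N$. By Fubini's theorem, there are points $y'$ arbitrarily close to $y$ such that $y'+sv\notin N$ for almost every $s\in[0,1]$. Integration along this segment gives

$$\|(I-B)(y'+v)-(I-B)y'\|\le q\|v\|.$$

Letting $y'\to y$ proves the first assertion.

For the second, take $B=\mu F$ and put $k=\kappa^2/\delta^2\ge1$. Then $\eta=3/(2k)$ and $K^2/\eta^2=k$. The inequality $q<1$ is equivalent to $\eta/(1-e^{-\eta})<1+1/k$. It holds because

$$\frac{\eta}{1-e^{-\eta}}=\frac\eta2+\frac\eta2\coth\frac\eta2\le1+\frac\eta2+\frac{\eta^2}{12}\le1+\frac{15}{16k}.\qquad\square$$

## 3. MANN-TYPE STEEPEST-DESCENT METHOD

We write $A=I-T$ and $C=\operatorname{Fix}(T)$. The basic hypothesis is the following.

**(H)** $T:X\to X$ is hemicontinuous and pseudocontractive, $C\ne\emptyset$, and $F:X\to X$ is demicontinuous and $\delta$-strongly accretive.

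**Algorithm 3.1.** Given $x_0\in X$, $\lambda_n\in(0,1)$ and $\mu_n>0$, define $\{x_n\}$ by (1.1). Equivalently,

$$x_{n+1}=x_n-c_nAx_n-a_nFx_n,\qquad c_n=1-\lambda_n,\quad a_n=\lambda_n\mu_n. \tag{3.1}$$

For positive sequences $\{c_n\}$ and $\{a_n\}$, put $\theta_n=a_n/c_n$. We use two control conditions:

**(C1)** $\theta_n\to0$ and $\sum a_n=\infty$;

**(C2)** $\theta_n-\theta_{n-1}\le\varepsilon_na_n+\sigma_n$, where $\varepsilon_n,\sigma_n\ge0$, $\varepsilon_n\to0$ and $\sum\sigma_n<\infty$.

Condition (C2) is a one-sided form of the condition in [9]. It holds whenever $\{\theta_n\}$ is nonincreasing.

We begin with the regularization path. The argument follows [17, 20], but uses neither norm continuity nor boundedness of $T$ and $F$ on bounded sets.

**Proposition 3.2.** *Assume (H). Then $\mathrm{VI}^*(F,C)$ has a unique solution $u^*$. For each $t>0$ the equation $Az_t+tFz_t=0$ has a unique solution, and $z_t\to u^*$ as $t\to0^+$.*

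*Proof.* Adding the inequalities for two solutions $u,v$ gives $\delta\|u-v\|^2\le0$, which proves uniqueness. By Proposition 2.4, $z_t$ exists and is unique, and $R=(I+A)^{-1}$ is defined on all of $X$. Accretivity makes $R$ nonexpansive, and $\operatorname{Fix}(R)=C$.

For $v\in C$ we have $t\langle Fz_t,J(z_t-v)\rangle=-\langle Az_t,J(z_t-v)\rangle\le0$. Hence

$$\delta\|z_t-v\|^2\le\langle Fv,J(v-z_t)\rangle. \tag{3.2}$$

In particular, the path is bounded.

Let $t_n\to0^+$, and put $g(y)=\lim_{\mathcal U}\|y-z_{t_n}\|^2$, where $\mathcal U$ is a free ultrafilter. Accretivity gives $\langle Ay+tFy,J(y-z_t)\rangle\ge0$ for every $y$. Therefore, by (2.1),

$$g(y+Ay)\ge g(y)+2\lim_{\mathcal U}\langle Ay,J(y-z_{t_n})\rangle\ge g(y).$$

Thus $g(Rx)\le g(x)$ for all $x$, and the set of minimizers of $g$ is invariant under $R$. By Lemmas 2.1 and 2.3, it contains a point $p\in C$. Lemma 2.3 and (3.2) with $v=p$ give $g(p)=0$. So a subsequence of $\{z_{t_n}\}$ converges to $p$, and (3.2) yields

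$$\langle Fv,J(v-p)\rangle\ge0,\qquad\forall v\in C. \tag{3.3}$$

We claim that $p$ solves $\mathrm{VI}^*(F,C)$. Fix $v\in C\setminus\{p\}$ and $s\in(0,1)$, and put $r=\|v-p\|$. The set

$$\{y:\|y-p\|\le sr,\ \|y-v\|\le(1-s)r\}$$

is nonempty, bounded, closed, convex and invariant under $R$. Hence it contains a point $v_s\in C$. With $j=J(v-p)/r$,

$$\langle v_s-p,j\rangle=r-\langle v-v_s,j\rangle\ge sr\ge\|v_s-p\|.$$

Equality must hold throughout, so smoothness gives $J(v_s-p)=sJ(v-p)$. By (3.3), $\langle Fv_s,J(v-p)\rangle\ge0$. Since $v_s\to p$ as $s\to0^+$, demicontinuity proves the claim.

Thus $p=u^*$. Since $\{t_n\}$ was arbitrary, $z_t\to u^*$. □

All our convergence theorems follow from the next result. Comparison with a point of the path is familiar from Shioji and Takahashi [22]. Here it is built into a Lyapunov function, so that no estimate of $\|x_n-Tx_n\|$ is needed.

**Proposition 3.3.** *Assume (H). Let $c_n,a_n>0$ satisfy (C1) and (C2), with $\{a_n\}$ bounded. Let $\{x_n\}$ be bounded, and suppose there is $\gamma>0$ such that, for each fixed $y\in X$,*

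$$\|x_{n+1}-y\|^2\le(1-\gamma a_n)\|x_n-y\|^2-2\langle c_nAy+a_nFy,J(x_{n+1}-y)\rangle+o(a_n). \tag{3.4}$$

*Then $x_n\to u^*$.*

*Proof.* Decreasing $\gamma$, we may assume that $\gamma a_n\le1$. Put $F_0x=x-u^*+Fu^*$. This mapping is continuous and $1$-strongly accretive, and $u^*$ solves $\mathrm{VI}^*(F_0,C)$. By Proposition 3.2, there are points $w_t\to u^*$ with $Aw_t=-tF_0w_t$.

Let $\varepsilon>0$. We have $F_0w_t\to Fu^*$, and $J$ is norm-to-weak\* uniformly continuous on bounded sets. So we can fix $t>0$ such that $w=w_t$ satisfies

$$|\langle F_0w,J(x_n-w)\rangle-\langle Fu^*,J(x_n-u^*)\rangle|\le\varepsilon,\qquad\forall n. \tag{3.5}$$

Define

$$V_n=\|x_n-u^*\|^2+\frac{\theta_{n-1}}{t}\|x_n-w\|^2.$$

Add (3.4) for $y=u^*$ to $\theta_n/t$ times (3.4) for $y=w$. We have $Au^*=0$ and $(\theta_n/t)c_nAw=-a_nF_0w$. The term containing $Fw$ is $O(\theta_na_n)=o(a_n)$. Hence

$$\begin{aligned}V_{n+1}\le{}&(1-\gamma a_n)\Big(\|x_n-u^*\|^2+\frac{\theta_n}{t}\|x_n-w\|^2\Big)\\&+2a_n\big[\langle F_0w,J(x_{n+1}-w)\rangle-\langle Fu^*,J(x_{n+1}-u^*)\rangle\big]+o(a_n).\end{aligned}$$

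Put $M=\sup_n\|x_n-w\|^2/t$. By (3.5) and (C2),

$$V_{n+1}\le(1-\gamma a_n)V_n+(2\varepsilon+o(1))a_n+M\sigma_n.$$

Lemma 2.2 gives $\limsup\|x_n-u^*\|^2\le2\varepsilon/\gamma$. Since $\varepsilon$ is arbitrary, $x_n\to u^*$. □

**Theorem 3.4.** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. Let $T:X\to X$ be pseudocontractive with $C\ne\emptyset$, and let $F:X\to X$ be $\delta$-strongly accretive and $\kappa$-Lipschitzian. Suppose that the parameters of Algorithm 3.1 satisfy (C1) and (C2), and that one of the following holds.*

*(a) $T$ is nonexpansive, and $\mu_n\le\mu$ for all large $n$, where $I-\mu F$ is a contraction. The value $\mu=3\delta/(2\kappa^2)$ is always admissible.*

*(b) $I-T$ is $L$-Lipschitzian, where $L>0$, and*

$$\ell:=\limsup_{n\to\infty}\frac{L^2(1-\lambda_n)^2}{\lambda_n\mu_n}<2\delta. \tag{3.6}$$

*Then $\{x_n\}$ converges strongly to the unique solution $u^*$ of $\mathrm{VI}^*(F,C)$.*

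*Proof.* Note that $a_n\le\theta_n\to0$. Put $G_n=I-c_nA-a_nF$, so that $x_{n+1}=G_nx_n$. We claim that for some $\gamma>0$ and all large $n$,

$$\|G_nx-G_ny\|\le(1-\gamma a_n)\|x-y\|,\qquad\forall x,y\in X. \tag{3.7}$$

In case (a), let $q<1$ be a Lipschitz constant of $I-\mu F$. Then

$$G_n=(1-\lambda_n)T+\lambda_n\Big(1-\frac{\mu_n}{\mu}\Big)I+\frac{a_n}{\mu}(I-\mu F)$$

is a convex combination, so (3.7) holds with $\gamma=(1-q)/\mu$. The stated value of $\mu$ is admissible by Proposition 2.5.

In case (b), the mapping $c_nA+a_nF$ is $\delta a_n$-strongly accretive and $c_n(L+\kappa\theta_n)$-Lipschitzian. By (2.3), the Lipschitz constant of $G_n$ is at most

$$e^{-\delta a_n}+\tfrac12c_n^2(L+\kappa\theta_n)^2\le1-\Big(\delta-\frac\ell2-o(1)\Big)a_n.$$

So (3.7) holds for every $\gamma\in(0,\delta-\ell/2)$.

For large $n$, (3.7) gives

$$\|x_{n+1}-u^*\|\le(1-\gamma a_n)\|x_n-u^*\|+a_n\|Fu^*\|\le\max\{\|x_n-u^*\|,\|Fu^*\|/\gamma\}.$$

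Thus $\{x_n\}$ is bounded. Finally,

$$x_{n+1}-y=(G_nx_n-G_ny)-(c_nAy+a_nFy),$$

so (2.1) and (3.7) imply (3.4). Proposition 3.3 completes the proof. □

**Example 3.5** (sharpness). Let $X=\mathbb C$ be the Euclidean plane, $Tx=(1-iL)x$ and $Fx=\delta x$. Then $I-T$ is accretive and $L$-Lipschitzian, $u^*=0$, and

$$|x_{n+1}|^2=\big((1-\delta a_n)^2+L^2c_n^2\big)|x_n|^2.$$

Suppose that $x_0\ne0$ and $L^2c_n^2\ge2\delta a_n$ for all large $n$. Then $|x_n|$ is positive and eventually nondecreasing. Hence the constant in (3.6) cannot be increased, and equality cannot be allowed.

**Corollary 3.6.** *Let $L,\delta,\alpha,\beta>0$ and $n_0>\max\{1,\alpha^2\}$, and define the parameters by*

$$1-\lambda_n=\frac{\alpha}{\sqrt{n+n_0}},\qquad\lambda_n\mu_n=\frac{\beta}{n+n_0}.$$

*Consider all spaces $X$ as above and all pairs $T,F$ satisfying (H) with $I-T$ $L$-Lipschitzian and $F$ Lipschitzian. Algorithm 3.1 converges to $u^*$ for all these problems and all starting points if and only if $L^2\alpha^2<2\delta\beta$. If $L^2\alpha^2+1<2\delta\beta$, then also $\|x_n-Tx_n\|=O(n^{-1/2})$.*

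*Proof.* Here $\theta_n$ decreases to $0$ and $\sum a_n=\infty$. The equivalence follows from Theorem 3.4 and Example 3.5.

Under the stronger inequality, we can choose $\gamma$ in (3.7) with $\gamma\beta>1/2$. Put $r_n=Ax_n+\theta_nFx_n$ and $m=n+n_0$. We have

$$c_n(Ax_{n+1}+\theta_nFx_{n+1})=G_nx_n-G_nx_{n+1},\qquad x_n-x_{n+1}=c_nr_n.$$

Since $\{Fx_n\}$ is bounded, there is $M$ such that, for large $n$,

$$\|r_{n+1}\|\le(1-\gamma\beta/m)\|r_n\|+Mm^{-3/2}.$$

Thus $\rho_n=\sqrt m\,\|r_n\|$ satisfies $\rho_{n+1}\le(1-(\gamma\beta-\frac12)/m)\rho_n+2M/m$ for large $n$, and is therefore bounded. Finally, $\|Ax_n\|\le\|r_n\|+\theta_n\|Fx_n\|$. □

**Remark 3.7.** Theorem 3.4(a) contains Theorem A.

First, suppose that $J$ is weakly sequentially continuous on a reflexive space. If $\{u_n\}$ and $\{v_n\}$ are bounded and $\|u_n-v_n\|\to0$, passing to weakly convergent subsequences shows that $Ju_n-Jv_n\rightharpoonup0$. So the norm is uniformly Gâteaux differentiable.

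Second, $\delta+\lambda>1$ makes $\mu=1$ admissible.

Third, the conditions of Theorem A give $\lambda_n\to0$ and (C1), and $\nu_n=\lambda_n/(1-\lambda_n)$ has bounded variation. In the identity

$$\theta_n-\theta_{n-1}=\nu_n(\mu_n-\mu_{n-1})+\mu_{n-1}(\nu_n-\nu_{n-1}),$$

the second term is absolutely summable, and the first is absolutely summable or $o(a_n)$. This is (C2).

Case (a) is close to known viscosity theorems such as those in [15]. Its additional content is a range of $\mu_n$ that is valid for every Lipschitzian strongly accretive $F$ and does not depend on the space. We do not claim that the factor $3/2$ is optimal.

**Remark 3.8.** In our notation, the theorem of Chidume and Zegeye [8] requires $c_n^2=o(a_n)$ and $\theta_{n-1}-\theta_n=o(a_n\theta_n)$. Both conditions fail for the parameters of Corollary 3.6. For monotone problems in Euclidean spaces, the residual rate $n^{-1/2}$ for anchored gradient steps appears in [24].

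## 4. MANN-TYPE STEEPEST-DESCENT METHOD WITH LINE SEARCH

We now assume only that $T$ and $F$ are continuous. They need not be uniformly continuous or bounded on bounded sets. The following rule uses neither $J$ nor any constant of $X$, $T$ or $F$.

**Algorithm 4.1.** Choose $x_0\in X$, and put $t_0=0$ and $c_{-1}=1/2$. Given $x_n$ and $t_n$, proceed as follows.

1. Put $\theta_n=1/(2+\lfloor t_n\rfloor)$ and $B_n=I-T+\theta_nF$.
2. Choose any $s_n\in[c_{n-1},1/2]$. Let $c_n$ be the first number $c$ among $s_n,s_n/2,s_n/4,\dots$ such that
$$\|B_n(x_n-cB_nx_n)-B_nx_n\|\le\theta_n^2. \tag{4.1}$$
3. Put $\lambda_n=1-c_n$, $\mu_n=c_n\theta_n/\lambda_n$ and $t_{n+1}=t_n+c_n$. Define $x_{n+1}$ by (1.1).

Thus $\lambda_n,\mu_n\in(0,1)$ and $x_{n+1}=x_n-c_nB_nx_n$. The test (4.1) makes the explicit step an approximate implicit step. This idea, and the estimate (4.4) below, come from Kobayashi [16] and Crandall and Pazy [10].

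**Proposition 4.2.** *Assume (H). Let $c_n,a_n>0$ satisfy (C1) and (C2), with $\{a_n\}$ bounded. If*

$$x_{n+1}+c_nAx_{n+1}+a_nFx_{n+1}=x_n+e_n,\qquad\|e_n\|=o(a_n), \tag{4.2}$$

*then $x_n\to u^*$.*

*Proof.* Subtract $u^*$ from both sides of (4.2) and pair with $J(x_{n+1}-u^*)$. This gives

$$(1+\delta a_n)\|x_{n+1}-u^*\|\le\|x_n-u^*\|+Ma_n,$$

where $M=\|Fu^*\|+\sup_n\|e_n\|/a_n$. By induction, $\|x_n-u^*\|\le\max\{\|x_0-u^*\|,M/\delta\}$.

For fixed $y$, (2.1) and accretivity give

$$(1+2\delta a_n)\|x_{n+1}-y\|^2+2\langle c_nAy+a_nFy,J(x_{n+1}-y)\rangle\le\|x_n+e_n-y\|^2=\|x_n-y\|^2+o(a_n).$$

After division by $1+2\delta a_n$, this is (3.4) with $\gamma=2\delta$ and the sequences

$$c_n'=\frac{c_n}{1+2\delta a_n},\qquad a_n'=\frac{a_n}{1+2\delta a_n}.$$

Their ratio is still $\theta_n$, and $a_n'/a_n$ is bounded away from zero. Hence they satisfy (C1) and (C2), and Proposition 3.3 applies. □

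**Theorem 4.3.** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. Let $T:X\to X$ be a continuous pseudocontraction with $C\ne\emptyset$, and let $F:X\to X$ be continuous and strongly accretive. Then every line search in Algorithm 4.1 ends after finitely many trials, and $\{x_n\}$ converges strongly to the unique solution of $\mathrm{VI}^*(F,C)$.*

*Proof.* The search ends because $B_n$ is continuous at $x_n$. With $a_n=c_n\theta_n$, equation (4.2) holds for

$$e_n=c_n(B_nx_{n+1}-B_nx_n),\qquad\|e_n\|\le c_n\theta_n^2=a_n\theta_n. \tag{4.3}$$

We claim that $t_n\to\infty$. Suppose instead that $t_n\to t_\infty<\infty$. Then there is $N$ such that $\theta_n=\theta>0$ and $B_n=B$ for all $n\ge N$. For $i>N$,

$$\Big\|Bx_i-\frac{x_{i-1}-x_i}{c_{i-1}}\Big\|\le\theta^2.$$

Put $d_{ij}=\|x_i-x_j\|$, and fix $l\ge N$. We show that, for $l\le j\le i$,

$$d_{ij}\le D_{ij}:=(t_i-t_j)\|Bx_l\|+\theta^2(t_i+t_j-2t_l). \tag{4.4}$$

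This is clear for $i=j$. For $i>l$, the inequality $\langle Bx_i-Bx_l,J(x_i-x_l)\rangle\ge0$ gives

$$d_{il}\le d_{i-1,l}+c_{i-1}(\|Bx_l\|+\theta^2),$$

which proves (4.4) for $j=l$. For $i>j>l$, the inequality $\langle Bx_i-Bx_j,J(x_i-x_j)\rangle\ge0$ gives

$$\Big(\frac1{c_{i-1}}+\frac1{c_{j-1}}\Big)d_{ij}\le\frac{d_{i-1,j}}{c_{i-1}}+\frac{d_{i,j-1}}{c_{j-1}}+2\theta^2.$$

The numbers $D_{ij}$ satisfy this relation with equality, because

$$D_{i-1,j}=D_{ij}-c_{i-1}(\|Bx_l\|+\theta^2),\qquad D_{i,j-1}=D_{ij}+c_{j-1}(\|Bx_l\|-\theta^2).$$

Induction on $i+j$ now proves (4.4).

It follows that $\limsup_{i,j\to\infty}d_{ij}\le2\theta^2(t_\infty-t_l)$ for every $l\ge N$. Thus $\{x_n\}$ converges to some $\bar x$, and $Bx_n\to B\bar x$. Since $c_n\to0$, continuity at $\bar x$ gives

$$\|B(x_n-2c_nBx_n)-Bx_n\|\to0.$$

But $c_n\to0$ also forces $c_n<c_{n-1}\le s_n$ for infinitely many $n$. For each such $n\ge N$, the step $2c_n$ was tried and rejected, so the last norm exceeds $\theta^2$. This contradiction proves the claim.

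Consequently, $\{\theta_n\}$ is nonincreasing and tends to zero, and

$$\sum_na_n\ge\sum_n\frac{t_{n+1}-t_n}{2+t_n}\ge\int_0^\infty\frac{dt}{2+t}=\infty.$$

So (C1) and (C2) hold, and $\|e_n\|=o(a_n)$ by (4.3). Proposition 4.2 gives $x_n\to u^*$. □

In Hilbert space, Bruck's parameters [4] do not depend on a modulus of continuity of $T$. We show that no such universal choice exists for the spaces of Theorem A, even when $T$ is uniformly continuous and hence of at most linear growth.

Let $E_p=(\mathbb R^2,\|\cdot\|_p)$ and

$$Y=\Big(\bigoplus_{p=2}^\infty E_p\Big)_{\ell^2}.$$

The space $Y$ is smooth and isomorphic to $\ell^2$. Its duality mapping acts blockwise through the continuous duality mappings of the spaces $E_p$, so it is weakly sequentially continuous.

**Theorem 4.4.** *For any sequences $\{\lambda_n\},\{\mu_n\}\subset(0,1)$, there are $u,x_0\in Y$ and a uniformly continuous pseudocontraction $T:Y\to Y$ with $T0=0$ such that (1.1), with $Fx=x-u$, does not converge to the solution of $\mathrm{VI}^*(F,C)$.*

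*Proof.* Define $c_n$ and $a_n$ by (3.1). We may assume that the method always converges for $T=I$ and for $T=0$, since otherwise we are done.

For $T=I$ and $u=0$ we have $x_n=\prod_{k<n}(1-a_k)x_0$. Hence $\sum a_n=\infty$. For $T=0$, $u\ne0$ and $x_0=0$ we have $x_n=g_nu$, where

$$g_0=0,\qquad g_{n+1}=(1-c_n-a_n)g_n+a_n,\qquad g_n\to0.$$

Summation gives

$$\sum_{k<n}a_k=g_n+\sum_{k<n}(c_k+a_k)g_k=o\Big(\sum_{k<n}(c_k+a_k)\Big). \tag{4.5}$$

Define $h_0=0$ and $h_{n+1}=(1-a_n)h_n+c_n$. If $h_n\le K$ for all $n$, then $\sum_{k<n}c_k\le K(1+\sum_{k<n}a_k)$, which contradicts (4.5). So for each $j\ge1$ there is $N_j$ with $h_{N_j}\ge4^j$.

Fix $j$, and put $b=2^{-j}$. Consider the scalar recursion

$$d_{n+1}=(1-a_n)d_n-c_nb\operatorname{sign}d_n. \tag{4.6}$$

For each pattern of signs, $d_n$ is a nonconstant affine function of $d_0$. Thus only finitely many initial values produce a zero among $d_0,\dots,d_{N_j}$. Choose $d_0\in(0,b)$ outside this finite set, and let $\eta=\min_{n\le N_j}|d_n|>0$. Define

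$$\psi(s)=b\min\{1,\max\{s,0\}/\eta\},\qquad H\xi=-\big(\psi(\xi_2-\xi_1),\,\psi(\xi_1-\xi_2)\big),\quad\xi\in\mathbb R^2.$$

Then $H$ is Lipschitzian, $H0=0$, and $\|H\xi\|_p\le b$ for every $p$.

Let $\xi^0=(d_0,0)$ and $\xi^{n+1}=(1-a_n)\xi^n-c_nH\xi^n$. By induction, up to time $N_j$ the difference $\xi_1^n-\xi_2^n$ follows (4.6), and the sum $S_n=\xi_1^n+\xi_2^n$ follows

$$S_{n+1}=(1-a_n)S_n+c_nb.$$

Hence $S_{N_j}\ge bh_{N_j}\ge2^j$, and so $\|\xi^{N_j}\|_\infty\ge2^{j-1}$. By continuity there is $\varepsilon\in(0,b)$ such that the same recursion, with $A_j=H+\varepsilon I$ in place of $H$, satisfies

$$\|\xi^{N_j}\|_\infty\ge2^{j-2}. \tag{4.7}$$

Next we show that $A_j$ is accretive on $E_p$ for large $p$. Put $\tau=\eta/b$. The $i$th coordinate of $(I-\tau H)\xi$ is

$$\min\{\xi_i+\eta,\ \max\{\xi_1,\xi_2\}\}.$$

So $I-\tau H$ is nonexpansive for the maximum norm, and hence $2^{1/p}$-Lipschitzian on $E_p$. Therefore, in $E_p$,

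$$\langle H\xi-H\zeta,J(\xi-\zeta)\rangle\ge-\frac{2^{1/p}-1}{\tau}\|\xi-\zeta\|_p^2.$$

Choose $p_j\ge2$, larger than all previously chosen indices, with $(2^{1/p_j}-1)/\tau\le\varepsilon$. Then $A_j$ is accretive on $E_{p_j}$.

Let $A:Y\to Y$ act as $A_j$ on the block $E_{p_j}$, and as zero on all other blocks. It is accretive because $J$ acts blockwise. It is uniformly continuous because it is the sum of a bounded linear operator and a uniformly convergent series of Lipschitzian mappings.

Take $T=I-A$ and $u=0$. Let $x_0$ have the initial vector $\xi^0$ of the $j$th construction in the block $E_{p_j}$, and zero elsewhere. These vectors have norm less than $2^{-j}$, so $x_0\in Y$. The recursion (1.1) decouples into blocks, and (4.7) gives $\|x_{N_j}\|\ge2^{j-2}$ for all $j$. Thus $\{x_n\}$ is unbounded. □

## 5. MANN-TYPE STEEPEST-DESCENT METHOD WITH RESOLVENT OPERATORS

The proof of Theorem 4.3 uses norm continuity, and we do not claim it under (H) alone. In that generality we evaluate both mappings at the new point.

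**Algorithm 5.1.** Given $x_0\in X$, $\lambda_n\in(0,1)$ and $\mu_n\in(0,1]$, let $x_{n+1}$ solve

$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)Tx_{n+1}-\lambda_n\mu_nFx_{n+1}. \tag{5.1}$$

**Theorem 5.2.** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. Let $T:X\to X$ be a hemicontinuous pseudocontraction with $C\ne\emptyset$, and let $F:X\to X$ be demicontinuous and strongly accretive. Then (5.1) has a unique solution at each step. If $\lambda_n\to0$ and $\sum\mu_n=\infty$, then $\{x_n\}$ converges strongly to the unique solution of $\mathrm{VI}^*(F,C)$.*

*Proof.* Dividing (5.1) by $\lambda_n$ gives

$$x_{n+1}+c_nAx_{n+1}+a_nFx_{n+1}=x_n,\qquad c_n=\frac{1-\lambda_n}{\lambda_n},\quad a_n=\mu_n.$$

This equation has a unique solution by Proposition 2.4. Since $c_n\to\infty$, we have $\theta_n=a_n/c_n=o(a_n)$. Thus (C1) holds, and so does (C2), because $\theta_n-\theta_{n-1}\le\theta_n$. Apply Proposition 4.2 with $e_n=0$. □

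**Remark 5.3.** The closest results are [5, Theorems 4.7 and 4.8] and those of [23], which concern different implicit schemes. The former assume that $T$ is nonexpansive and $I-F$ is a contraction. The latter treat continuous pseudocontractions with a contractive viscosity term. Theorem 5.2 requires neither mapping to be norm continuous, at the cost of an implicit evaluation of $F$.
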